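\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newcommand{\clip}{{\tt clip}}
\newcommand{\zero}{{\tt zero}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Dynamic total variation on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how quickly the minimizer of a total variation problem on a tree with $n$ nodes can be queried while its terms are edited one at a time. For convex piecewise-quadratic unary terms with $O(1)$ breakpoints, the answer depends on the largest number $h$ such that the tree has $h$ disjoint pendant subtrees with at least $h$ nodes each. We give an exact deterministic data structure with $O(h\log^5n)$ time per edit and $O(\log^5n)$ time per query; on chains both times are $O(\log^4n)$. Under the online matrix-vector (OMv) hypothesis, the two times cannot both be $O(h/n^\varepsilon)$ on any efficiently constructible sequence of trees, even for quadratic data terms and a uniform weight. In the same sense we determine the whole trade-off between edits and queries. In contrast, the TV-$\ell_1$ model with integer edge weights allows polylogarithmic data edits and queries on every tree, whereas under OMv non-convex unary terms rule out time $O(n^{1/2-\varepsilon})$ already on a chain. For the convex problem on graphs of bounded degree, the parameter $h$ of a suitable spanning tree gives upper and OMv lower bounds that match up to a polynomial.
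\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(V,E)$ be a tree with $n\ge2$ nodes, directed toward a root $r$. We study the energy
\begin{equation}
f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_j-x_i),\qquad
f_{ij}(z)=\max\{w^-_{ij}z,\;w^+_{ij}z\},
\label{eq:main}
\end{equation}
where $x\in\mathbb R^n$ and $w^-_{ij}\le w^+_{ij}$. The choice $w^\pm_{ij}=\pm w_{ij}$ gives the total variation (TV). Kolmogorov, Pock and Rolinek~\cite{KPR} minimize $f$ by passing messages, in $O(n\log n)$ time in the convex case. We ask how much of this work must be repeated after one term has changed.

An \emph{edit} replaces one unary term or the weights of one edge. It may change all optimal labels, so labels are read by \emph{queries}: a query names a node $q$ and returns its optimal label $x^*_q$. Except in Sec.~\ref{sec:nonconvex}, two conditions hold at all times:
\begin{itemize}
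\item \emph{Each $f_i:\mathbb R\to\mathbb R$ is convex and piecewise-quadratic (linear pieces are allowed), with $O(1)$ breakpoints.}
\item \emph{The set of minimizers of $f$ is non-empty and bounded.}
\end{itemize}
Since $f$ is submodular, it then has a componentwise lowest minimizer, which is our $x^*$.

Let $V_i$ consist of node $i$ and all its descendants. For $1\le s\le n$ define
\[
\ell(s)=\text{the largest number of disjoint sets $V_i$ with $|V_i|\ge s$},\qquad
h=\max\{s\mid\ell(s)\ge s\}.
\]
We call $h$ the \emph{index} of the tree. It is at most $\sqrt n$ and at most the number of leaves. Chains, stars and caterpillars have $h\le2$, and a complete binary tree has $h=\Theta(\sqrt n)$.

\paragraph{Convex case}
For each $s$ we support edits in $O(s\log^5n)$ time and queries in $O(\ell(s)\log^5n)$ time. If edits may take $O(h\log^5n)$ time, the query time drops to $O(\log^5n)$ (Theorem~\ref{th:upper}). Under the OMv hypothesis this trade-off is optimal up to factors $n^\varepsilon$, for every sequence of trees that can be constructed in polynomial time (Theorem~\ref{th:lower}). The lower bound holds for the TV-$\ell_2$ model, $f_i(z)=\frac12(z-c_i)^2$, with one fixed weight on all edges and with edits of the data $c_i$ only.

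The TV-$\ell_1$ model, $f_i(z)=|z-c_i|$, behaves differently. If the edge weights are integers, data edits and queries take $O(\log^5n)$ time on every tree (Theorem~\ref{th:l1}).

The index also governs graphs with cycles. Every connected graph of bounded degree has a spanning tree, of index $h$ say, such that edits and queries on the whole graph take $(h\log n)^{O(1)}$ time (Theorem~\ref{th:graph}).

\paragraph{Non-convex case}
For non-convex piecewise-linear unaries, a small index does not help: under OMv, time $O(n^{1/2-\varepsilon})$ per operation is impossible on a chain (Theorem~\ref{th:nonconvex}).

\subsection{Related work}
\paragraph{Static algorithms}
We build on the message passing of Johnson~\cite{Johnson} and of~\cite{KPR}. In particular, \cite[Sec.~4.3]{KPR} shows that at a fixed label a whole subchain acts on a message as one shift and one clipping. This \emph{contraction} is stored there as a sequence whose length is linear in that of the subchain, and one edit can invalidate all of it. Our main observation is that, given sums of unary derivatives, four thresholds describe the contraction of a subchain in terms of those of its two halves.

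\paragraph{Dynamic algorithms}
Solutions are reused after a change in dynamic graph cuts~\cite{KT}, in isotonic regression~\cite{HMD} and in sliding-window TV denoising~\cite{Window}, without a sublinear worst-case bound. Adaptive inference on trees~\cite{SAIM} takes time polynomial in the number of labels, which is not bounded here.

Two special cases are close to known data structures. For quadratic unaries on a chain, the minimizer is the slope of a taut string~\cite{DK}, and shortest paths in changing polygons can be maintained in polylogarithmic time~\cite{CPT}; we claim no improvement for that case. The dual of TV-$\ell_1$ resembles the problem of a maximum-weight basis of a laminar matroid, but has lower as well as upper bounds. Such bases are maintained in~\cite{HLVZ}, which is the closest result to Theorem~\ref{th:l1}. We know of no earlier sublinear bound for general convex unaries, or for TV-$\ell_2$ on trees.

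Storing crossing points in a balanced tree is the idea behind the dynamic convex hulls of Overmars and van Leeuwen~\cite{OvL} and their extension to pseudo-lines~\cite{ACHM}. We also use heavy paths~\cite{ST}.

\paragraph{Lower bounds}
The OMv hypothesis, and the scheme of loading a vector by updates and reading a product by queries, come from~\cite{HKNS}. See~\cite{AD} for a related bound on planar shortest paths and~\cite{Mode} for a recent one on trees. Optimality for each individual tree is studied, for a different problem, in~\cite{Ber}.

\subsection{Applications}
The structure maintains a denoised signal while samples are corrected or edges are reweighted. Edits that are only tried out are cheap on every tree: the label of a node after $k$ hypothetical edits takes $O(k\log^5n)$ time. Suppose, for example, that the unaries are coercive and all $w_{ij}>0$. Trying $f_q:=0$ for each node $q$ gives all $n$ exact leave-one-out predictions in $O(n\log^5n)$ total time, compared with $O(n^2\log n)$ for $n$ separate runs of~\cite{KPR}.

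\section{Preliminaries}\label{sec:prelim}
We call a function $\varphi:\mathbb R\to\mathbb R$ \emph{monotone} if it is non-decreasing, right-continuous and piecewise affine with finitely many pieces. Put $\zero(\varphi)=\inf\{\lambda\mid\varphi(\lambda)\ge0\}\in[-\infty,+\infty]$. Then $\varphi(\lambda)\ge0$ if and only if $\lambda\ge\zero(\varphi)$. For $a\le b$ let $\clip_{[a,b]}(v)$ be the median of $a$, $v$ and $b$.

\paragraph{Messages}
Let $g_i$ be the right derivative of $f_i$. An edge can be reversed by setting $w^\pm_{ji}=-w^\mp_{ij}$. For adjacent nodes $i\sim j$ define the monotone functions
\begin{equation}
m_{ij}=\clip_{[w^-_{ij},w^+_{ij}]}\Big(g_i+\sum_{k\sim i,\;k\ne j}m_{ki}\Big),\qquad
\widehat m_q=g_q+\sum_{k\sim q}m_{kq}.
\label{eq:msg}
\end{equation}
We use two facts from~\cite[Sec.~4 and 4.2]{KPR}. First, $\widehat m_q$ is the right derivative of $z\mapsto\min\{f(x)\mid x_q=z\}$, so that
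\begin{equation}
x^*_q=\zero(\widehat m_q).
\label{eq:label}
\end{equation}
Second, for $(k,i)\in E$ the message $m_{ki}$ has $O(|V_k|)$ breakpoints and can be computed explicitly in $O(|V_k|\log n)$ time.

\paragraph{Stored functions}
To \emph{store} a monotone function, we record its first affine piece and keep its breakpoints in a balanced search tree. Each breakpoint carries the change of the two coefficients there, and the search tree keeps partial sums of these changes. The piece valid at $\lambda$ is found in $O(\log n)$ time. A function with $b$ breakpoints is added or subtracted in $O((b+1)\log n)$ time.

One more search tree holds a multiset $\Lambda$. It contains the breakpoints of all stored functions and the finite thresholds introduced below, and its size is always $n^{O(1)}$. If a monotone $\varphi$ is affine between consecutive points of $\Lambda\cup\{\pm\infty\}$, then $O(\log n)$ evaluations determine $\zero(\varphi)$: a binary search in $\Lambda$ finds the interval, and one linear equation remains.

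Our upper bounds count arithmetic operations and comparisons. All affine pieces that arise have coefficients that are sums of input coefficients. For integer inputs with $O(\log n)$ bits the bounds therefore also hold on a word RAM, the model of our lower bounds.

\paragraph{The OMv hypothesis}
An algorithm receives an $N\times N$ Boolean matrix $M$ and then $N$ Boolean vectors $v$. It must output each Boolean product $Mv$ before it sees the next vector. The hypothesis~\cite{HKNS} states that for no $\varepsilon>0$ can this be done in total time $O(N^{3-\varepsilon})$ with error probability at most $1/3$. We use the following standard consequence.

\begin{proposition}\label{prop:omv}
Let $\varepsilon>0$, and let $s,\ell=O(n)$ be computable in time $n^{O(1)}$. Suppose that for all large $n$, after $n^{O(1)}$ preprocessing of an $s\times\ell$ Boolean matrix, each online product takes amortized time $O(s\ell/n^\varepsilon)$, including input and output. Then the OMv hypothesis is false.
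\end{proposition}
\begin{proof}
Take $n=\lfloor N^\delta\rfloor$ and cut an $N\times N$ matrix into $O(N^2/(s\ell))$ blocks of size $s\times\ell$. For a small enough constant $\delta>0$, preprocessing all blocks takes $O(N^{2.5})$ time. The $N$ products then take $O(N^{3-\delta\varepsilon})$ time.
\end{proof}

Our lower bounds also cover randomized structures with error probability $1/3$ per query: run $O(\log N)$ independent copies and take the median of their answers.

\section{Convex case}\label{sec:convex}
We first state the three results on trees. They are proved in Sec.~\ref{sec:chain}--\ref{sec:l1}.

\begin{theorem}\label{th:upper}
With $O(n\log^3n)$ preprocessing time and $O(n\log^2n)$ space, each of the following worst-case bounds can be achieved deterministically.
\begin{itemize}
\item[(a)] For any chosen $s\in\{1,\ldots,n\}$, edits take $O(s\log^2n+\log^5n)$ time and queries take $O(\ell(s)\log^4n+\log^5n)$ time. On a chain both take $O(\log^4n)$ time.
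\item[(b)] Edits take $O(h\log^5n)$ time and queries take $O(\log^5n)$ time.
\item[(c)] For a fixed instance, given $k\ge1$ edits and a node $q$, the label that $q$ would have after these edits is found in $O(k\log^5n)$ time.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\varepsilon>0$. For each $n$ let a tree with $\Theta(n)$ nodes and a value of $s$ be computable in time $n^{O(1)}$. Consider the TV-$\ell_2$ model on these trees, with a fixed uniform weight, edits of the data only, and queries at the root only. Under the OMv hypothesis, no data structure with polynomial preprocessing has both
\[
\text{amortized edit time }O\big(\min\{s,\ell(s)\}/n^\varepsilon\big)
\quad\text{and}\quad
\text{amortized query time }O\big(\ell(s)/n^\varepsilon\big).
\]
In particular, the two times cannot both be $O(h/n^\varepsilon)$.
\end{theorem}

For $s\le h$ we have $\min\{s,\ell(s)\}=s$, so Theorem~\ref{th:lower} matches part (a). Part (b) covers all larger edit times.

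\begin{theorem}\label{th:l1}
Let $f_i(z)=a_i|z-c_i|$ with positive integers $a_i$ and real $c_i$, and let all $w^\pm_{ij}$ be integers. With the preprocessing time and space of Theorem~\ref{th:upper}, on any tree, changing $c_i$ takes $O(a_i\log^5n)$ time and a query takes $O(\log^5n)$ time.
\end{theorem}

The size of the edge weights plays no role here. Rational weights with a common denominator $d$ cost an extra factor $d$ per edit, by scaling $f$.

\subsection{Contraction of a chain: $O(\log^4n)$ update}\label{sec:chain}
A triple $(A,B,G)$ of functions is \emph{regular} if $A\le B$ and the four functions
\[
A,\qquad B,\qquad G-A,\qquad G-B
\]
are monotone. Then $G$ is monotone as well. The triple describes the maps
\[
T^\lambda(v)=\clip_{[A(\lambda),B(\lambda)]}\big(v+G(\lambda)\big),\qquad\lambda\in\mathbb R.
\]

Consider a path whose nodes $k$ carry monotone functions $\tilde g_k$. To adjacent nodes $i,j$ assign the regular triple $(w^-_{ij},w^+_{ij},0)$, with maps $T^\lambda_{ij}$. If $k$ lies strictly between $i$ and $j$, put
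\begin{equation}
T^\lambda_{ij}(v)=T^\lambda_{kj}\big(T^\lambda_{ik}(v)+\tilde g_k(\lambda)\big).
\label{eq:compose}
\end{equation}
Thus $T_{ij}$ carries a message from $i$ to $j$ and accounts for the inner nodes on the way. The form of the composition below is that of~\cite{KPR}. The additional content is regularity and the resulting formula~\eqref{eq:cases}.

\begin{lemma}\label{lem:compose}
Suppose that $T_{ik}$ and $T_{kj}$ have regular triples. For $C\in\{A,B\}$ let $\varphi_C=C_{ik}+\tilde g_k+G_{kj}$. Then $T_{ij}$ has the regular triple
\begin{equation}
G_{ij}=G_{ik}+\tilde g_k+G_{kj},\qquad C_{ij}=\clip_{[A_{kj},B_{kj}]}(\varphi_C).
\label{eq:triple}
\end{equation}
The functions $\varphi_C-A_{kj}$ and $\varphi_C-B_{kj}$ are monotone. With the thresholds $\theta^-_C=\zero(\varphi_C-A_{kj})$ and $\theta^+_C=\zero(\varphi_C-B_{kj})$ we have $\theta^-_C\le\theta^+_C$ and
\begin{equation}
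C_{ij}(\lambda)=
\begin{cases}
A_{kj}(\lambda)&\text{if }\lambda<\theta^-_C,\\
C_{ik}(\lambda)+\tilde g_k(\lambda)+G_{kj}(\lambda)&\text{if }\theta^-_C\le\lambda<\theta^+_C,\\
B_{kj}(\lambda)&\text{if }\lambda\ge\theta^+_C.
\end{cases}
\label{eq:cases}
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:compose},
\[
T_{ij}(v)=\clip_{[A_{kj},B_{kj}]}\big(\clip_{[\varphi_A,\varphi_B]}(v+G_{ij})\big).
\]
Clipping to $[a,b]$ and then to an interval $I$ equals clipping to $[\clip_I(a),\clip_I(b)]$. This gives~\eqref{eq:triple} and $A_{ij}\le B_{ij}$.

The function $C_{ij}$ is the median of the monotone functions $A_{kj}$, $\varphi_C$ and $B_{kj}$, so it is monotone. Likewise $G_{ij}-C_{ij}$ is the median of the monotone functions
\[
G_{ik}+\tilde g_k+(G_{kj}-A_{kj}),\qquad G_{ik}-C_{ik},\qquad G_{ik}+\tilde g_k+(G_{kj}-B_{kj}).
\]
Finally, $\varphi_C-A_{kj}=C_{ik}+\tilde g_k+(G_{kj}-A_{kj})$ is monotone, and the same holds with $B_{kj}$ in place of $A_{kj}$. Hence $\varphi_C<A_{kj}$ exactly for $\lambda<\theta^-_C$, and $\varphi_C\ge B_{kj}$ exactly for $\lambda\ge\theta^+_C$.
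\end{proof}

Halve the path recursively at a middle node until single edges remain, and call the resulting subpaths \emph{segments}. Each node or edge belongs to $O(\log n)$ segments, and each subpath is a concatenation of $O(\log n)$ segments. We store the functions $\tilde g_k$. For every segment we store the sum $G_{ij}=G_{ji}$, and if it has more than one edge, the four thresholds for each direction. The functions $A_{ij}$ and $B_{ij}$ are not stored. By~\eqref{eq:cases} and induction, they are affine between consecutive points of $\Lambda\cup\{\pm\infty\}$.

\begin{lemma}\label{lem:path}
Let the path have $t$ edges, and let the functions $\tilde g_k$ have $b$ breakpoints in total.
\begin{itemize}
\item[(a)] The triple of a segment is evaluated at a given $\lambda$ in $O(\log^2n)$ time.
\item[(b)] The structure is built in $O(b\log^2n+(t+1)\log^3n)$ time and uses $O(b\log n+t+1)$ space.
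\item[(c)] If the weights of one edge change, or one $\tilde g_k$ changes by a function with $b'$ breakpoints and remains monotone, the structure is updated in $O(b'\log^2n+\log^4n)$ time.
\end{itemize}
\end{lemma}
\begin{proof}
Each case of~\eqref{eq:cases} involves just one function that is not stored. An evaluation therefore follows a single descending sequence of $O(\log n)$ segments and spends $O(\log n)$ time on each. This proves (a).

If both halves of a segment are up to date, each of its thresholds takes $O(\log n)$ evaluations, that is, $O(\log^3n)$ time. Each breakpoint of a function $\tilde g_k$ enters $O(\log n)$ sums. Processing the segments from short to long proves (b). In (c), only the $O(\log n)$ segments containing the change are processed.
\end{proof}

\subsection{Piecewise-quadratic unaries on a tree: $O(h\log^5n)$ algorithm}\label{sec:tree}
For each non-leaf node choose a child $k$ with the largest $|V_k|$ and call its edge \emph{heavy}. The other edges are \emph{light}. The heavy edges partition $V$ into \emph{heavy paths}, each with a leaf at its bottom. If $(k,i)\in E$ is light then $|V_i|\ge2|V_k|$, so a path to the root contains $O(\log n)$ light edges.

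Fix $s$, and call a light edge $(k,i)$ \emph{closed} if $|V_k|<s$. We store the message $m_{ki}$ of every closed edge. On each heavy path we build the structure of Lemma~\ref{lem:path} for
\[
\tilde g_i=g_i+\sum_{(k,i)\text{ closed}}m_{ki}.
\]
The sizes $|V_k|$ over all light edges $(k,i)$ sum to $O(n\log n)$, and so do the numbers of breakpoints. This gives the preprocessing time and space in Theorem~\ref{th:upper}.

\paragraph{Edits}
We first apply Lemma~\ref{lem:path}(c) to the edited term if it lies on a heavy path. The closed edges whose messages can change all lie on the way from that term to the root. Their sizes $|V_k|$ are below $s$ and at least double from one to the next, so they sum to less than $2s$. We recompute each of these messages from scratch and update $\tilde g_i$ at its upper end. The total time is $O(s\log^2n+\log^5n)$.

\paragraph{Frames}
Let $S\subseteq V$ be a set of \emph{marked} nodes. A heavy path with top node $k$ is \emph{active} if $|V_k|\ge s$ or $V_k\cap S\ne\varnothing$. The active paths and the light edges between them form a subtree containing the root. Cut each active path at its marked nodes and at the nodes where other active paths are attached, and split each part into $O(\log n)$ segments. These segments, together with the light edges between active paths, are the \emph{links} of a smaller tree, which we call the \emph{frame}.

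At most $\ell(s)$ heavy paths have $|V_k|\ge s$. Indeed, take on each of them the lowest node $i$ with $|V_i|\ge s$. Every child of $i$ has a subtree with fewer than $s$ nodes, so these sets $V_i$ are disjoint. Each marked node activates $O(\log n)$ further paths. The number of links is therefore
\begin{equation}
O\big((\ell(s)+|S|\log n)\log n\big).
\label{eq:size}
\end{equation}

Give a frame node $i$ the function $\tilde g_i$ minus the stored messages of those closed edges $(k,i)$ that are links. Every subtree outside the active paths is attached by a closed edge. Its message is thus counted exactly once, either at a frame node or inside a segment. Consequently, passing messages through the frame with the maps $T_{ij}$ reproduces~\eqref{eq:msg}.

A frame node $p$ whose label $x^*_p$ is known can be \emph{pinned}, meaning that we impose $x_p=x^*_p$. This does not change the lowest minimizer. The term of an edge $pj$ becomes a unary term of $j$, with right derivative $w^-_{pj}$ for $\lambda<x^*_p$ and $w^+_{pj}$ otherwise. So a link leaving $p$, with triple $(A,B,G)$, delivers $A(\lambda)$ for $\lambda<x^*_p$ and $B(\lambda)$ otherwise.

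\begin{lemma}\label{lem:frame}
Let $q$ be an unpinned frame node, from which $t$ links can be reached without passing through a pinned node. Then $x^*_q$ can be computed from these links in $O((t+1)\log^3n)$ time.
\end{lemma}
\begin{proof}
Direct the links toward $q$, and insert the labels of their pinned ends into $\Lambda$ temporarily. By Lemma~\ref{lem:path}(a), one value $\widehat m_q(\lambda)$ takes $O((t+1)\log^2n)$ time. By~\eqref{eq:label}, a binary search finds consecutive points $\alpha<\beta$ of $\Lambda\cup\{\pm\infty\}$ with $\alpha<x^*_q\le\beta$.

On $(\alpha,\beta)$ the triples of all links and the functions of all frame nodes are affine. We compute the messages on this interval explicitly. As in~\cite[Sec.~4.2]{KPR}, a message is represented by its first and last pieces and a mergeable double-ended priority queue of breakpoints. Messages are added by merging their queues.

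Suppose that a non-decreasing function $u$ enters a link with triple $(A,B,G)$. By regularity, $u+G-A$ and $u+G-B$ are non-decreasing. Clipping therefore replaces an initial part of $u+G$ by $A$ and a final part by $B$. This deletes breakpoints only at the two ends of the queue and creates at most two. There are $O(t+1)$ queue operations in total, each of amortized cost $O(\log n)$. Finally, $x^*_q$ is the first zero of $\widehat m_q$ in $(\alpha,\beta)$, or $\beta$ if there is none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) Edits were analyzed above. For a query, take $S=\{q\}$ and use~\eqref{eq:size} and Lemma~\ref{lem:frame}. A chain rooted at one end is a single heavy path. An edit is then one call of Lemma~\ref{lem:path}(c), and the frame has $O(\log n)$ links.

(b) Take $s=h+1$, so that $\ell(s)\le h$. The frame for $S=\varnothing$ has $O(h\log n)$ links. After each edit we compute the labels of all its nodes: apply Lemma~\ref{lem:frame} to a centroid, pin it, and recurse on the remaining components. There are $O(\log n)$ levels, and on each level a link belongs to at most one subproblem. The time is $O(h\log^5n)$.

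For a query $q$, walk toward the root until the first node $i$ on an active path is reached. If $i$ is a frame node, pin it; if $i=q$ we are then done. Otherwise $i$ is inside a link. Pin both ends of that link and split its two parts into segments. In either case, activate the $O(\log n)$ heavy paths passed on the way and split them as above, with $q$ marked. Only $O(\log^2n)$ links can be reached from $q$, so Lemma~\ref{lem:frame} takes $O(\log^5n)$ time.

(c) Take $s=n$, so that all light edges are closed. Mark $q$, the edited nodes and both ends of the edited edges. Each edited term then belongs to a frame node or is a link by itself, and is replaced there. The new breakpoints are inserted into $\Lambda$ temporarily. The other links and the messages of inactive subtrees do not depend on the edited terms. The frame has $O(k\log^2n)$ links, and Lemma~\ref{lem:frame} applies.
\end{proof}

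\subsection{Quadratic unaries: lower bound}\label{sec:lower}
We encode the columns of a matrix in disjoint subtrees, and select a row by moving the label of the root.

\begin{proposition}\label{prop:reduction}
Let a tree with $n$ nodes have $\ell=\ell(s)\ge2$, and let $M\in\{0,1\}^{s\times\ell}$. There is a TV-$\ell_2$ instance on this tree, with uniform weight $w=2n^2$, on which each integer product $Mv$, $v\in\{0,1\}^\ell$, is computed by at most $2\ell+s$ data edits, $s$ queries at the root and $O(s+\ell)$ further operations. All data are integers of magnitude $O(n^3)$, and answers with error below $1/(2n^2)$ suffice.
\end{proposition}
\begin{proof}
We first express the data through \emph{capacities} $u_i\in[0,2w]$ for $i\ne r$ and a number $y$. Put
\[
o_i=w-u_i\quad(i\ne r),\qquad o_r=-y,\qquad c_i=\sum_{(k,i)\in E}o_k-o_i.
\]
Changing a capacity takes two data edits, and changing $y$ takes one. For $(i,j)\in E$ let $\mu_i=m_{ij}-o_i$. Since $g_i(\lambda)=\lambda-c_i$, equation~\eqref{eq:msg} becomes $\mu_i=\clip_{[u_i-2w,\,u_i]}(\lambda+\sum_{(k,i)\in E}\mu_k)$. For $\lambda\ge0$ all $\mu_i$ are non-negative by induction, so the lower bound is inactive:
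\begin{equation}
\mu_i(\lambda)=\min\Big\{u_i,\ \lambda+\sum_{(k,i)\in E}\mu_k(\lambda)\Big\}.
\label{eq:cap}
\end{equation}
By~\eqref{eq:label}, $x^*_r$ is the solution of $\Phi(\lambda)=y$, where $\Phi(\lambda)=\lambda+\sum_{(k,r)\in E}\mu_k(\lambda)$ is continuous and strictly increasing.

Choose disjoint subtrees with roots $b_1,\ldots,b_\ell$ and sizes $n_1,\ldots,n_\ell\ge s$. The remaining $n_0\ge1$ nodes include $r$. Number the nodes of the $j$-th subtree $1,\ldots,n_j$, children before parents. Give its $p$-th node $i$ the \emph{level} $\tau_i=2p+M_{pj}$, where $M_{pj}=0$ for $p>s$, and the capacity $u_i=\sum_{k\in V_i}\tau_k$. We claim that
\[
\mu_i(\lambda)=\sum_{k\in V_i}\min\{\lambda,\tau_k\}\qquad(\lambda\ge0).
\]
By induction, the second entry of the minimum in~\eqref{eq:cap} is $\lambda+\sum_{k\in V_i-\{i\}}\min\{\lambda,\tau_k\}$. It is increasing, and it equals $u_i$ at $\lambda=\tau_i$, because $\tau_i$ is the largest level in $V_i$. This proves the claim.

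Give the remaining non-root nodes capacity $2w$. It is never exceeded for $0\le\lambda\le2s+2$, since $n\lambda\le2w$ there. The other capacities are at most $n(2n+1)\le2w$, as required.

Given $v$, set $u_{b_j}$ to zero if $v_j=0$, and to its value above if $v_j=1$. This takes at most $2\ell$ edits. For $0\le\lambda\le2s+2$ we now have
\[
\Phi(\lambda)=n_0\lambda+\sum_{j=1}^{\ell}v_j\sum_{p=1}^{n_j}\min\{\lambda,\,2p+M_{pj}\}.
\]
Put $d_p=n_0+\sum_jv_jn_j-p\sum_jv_j$. Then $\Phi(2)=2d_0$. For $1\le p\le s$, the slope of $\Phi$ is $d_p+(Mv)_p$ on $[2p,2p+1]$ and $d_p$ on $[2p+1,2p+2]$. These slopes are integers between $1$ and $n$.

Process $p=1,\ldots,s$ in order. Knowing $\Phi(2p)$, set $y=\Phi(2p)+1$ and query the root. The answer is
\[
x^*_r=2p+\frac1{d_p+(Mv)_p}.
\]
It determines $(Mv)_p$, even with an error below $1/(2n^2)$. This gives the next value $\Phi(2p+2)=\Phi(2p)+2d_p+(Mv)_p$.
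\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
An edit takes at least one step, so the assumed bound implies $\min\{s,\ell\}=\Omega(n^\varepsilon)$ for $\ell=\ell(s)$. In particular $\ell\ge2$ for large $n$. By Proposition~\ref{prop:reduction}, a product takes amortized time
\[
O\big((2\ell+s)\min\{s,\ell\}/n^\varepsilon+s\ell/n^\varepsilon+s+\ell\big)=O(s\ell/n^\varepsilon).
\]
Now apply Proposition~\ref{prop:omv}. The last assertion is the case $s=h$.
\end{proof}

The value $w=2n^2$ is only a normalization, since data and weight can be scaled together.

\subsection{TV-$\ell_1$ with integer weights: $O(\log^5n)$ algorithm}\label{sec:l1}
We prove Theorem~\ref{th:l1}. Take $s=n$, so that all light edges are closed and queries take $O(\log^5n)$ time. All messages and triples are now integer-valued step functions.

A \emph{unit step} at $q$ adds $\pm\mathbf 1_J$ to $\tilde g_q$, for a half-open interval $J$, and keeps it monotone. Moving $c_q$ amounts to $2a_q$ unit steps, with $J$ the interval between the old and the new value. The intermediate functions are convex combinations of the old and the new one, hence monotone. It suffices to carry out a unit step in $O(\log^5n)$ time.

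If $q$ lies on the heavy path of the root, Lemma~\ref{lem:path}(c) does this. Otherwise let $(k,p)$ be the light edge leaving the top of its heavy path. Let $(A,B,G)$ be the triple of the path from $q$ to $p$; it does not depend on $\tilde g_q$. Let $u$ be the old $\tilde g_q$ plus the message from the heavy child of $q$, if there is one. Then
\[
m_{kp}=\clip_{[A,B]}(u+G).
\]
All values are integers. Adding $\mathbf 1_J$ to $u$ therefore adds $\mathbf 1_{J'}$ to $m_{kp}$, where
\[
J'=J\cap\{A\le u+G<B\}=J\cap\big[\zero(u+G-A),\ \zero(u+G-B)\big).
\]
The second equality holds by regularity. Subtracting $\mathbf 1_J$ subtracts $\mathbf 1_{J'}$, with $u-1$ in place of $u$ in this formula.

The functions $u,A,B,G$ are constant between consecutive points of $\Lambda\cup\{\pm\infty\}$. Each is evaluated in $O(\log^3n)$ time by composing $O(\log n)$ segments. Hence $J'$ is found in $O(\log^4n)$ time. In the same time we update $\tilde g_q$, the structure of its heavy path and the stored message $m_{kp}$. What remains is a unit step at $p$ with interval $J'$. Since $O(\log n)$ light edges lie above $q$, the theorem follows. \qed

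\subsection{Extension to graphs with cycles}\label{sec:graph}
The energy~\eqref{eq:main} makes sense on any graph, under the same two conditions. The following result is proved in Appendix~\ref{app:graph}.

\begin{theorem}\label{th:graph}
Let $(V,E)$ be a connected graph of maximum degree $\Delta$. In polynomial time one can construct a rooted spanning tree and a data structure for~\eqref{eq:main} on $(V,E)$ whose edits and queries take $(\Delta h\log n)^{O(1)}$ time, where $h$ is the index of that tree.
\end{theorem}

Setting the weights outside the spanning tree to zero transfers the lower bound of Theorem~\ref{th:lower} to the graph, with the same $h$. For bounded degree, the two bounds thus agree up to a polynomial and factors $n^\varepsilon$.

For example, an image with just two rows has a spanning tree of index $\Theta(\sqrt n)$: cut the second row into pieces of length about $\sqrt n$ and attach each piece to the first row. So one row allows polylogarithmic operations, whereas under OMv two rows with general weights do not allow time $O(n^{1/2-\varepsilon})$.

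\section{Non-convex case}\label{sec:nonconvex}
Here the unaries are continuous and piecewise-linear with $O(1)$ breakpoints, but need not be convex. The pairwise terms are ordinary weighted TV terms, and $f$ is bounded from below.

\begin{theorem}\label{th:nonconvex}
Let $\varepsilon>0$. Under the OMv hypothesis, no data structure for this problem on a chain has polynomial preprocessing and amortized edit and query times $O(n^{1/2-\varepsilon})$. This holds even if only unaries are edited and the minimizer is unique at every query.
\end{theorem}
\begin{proof}
Let $M\in\{0,1\}^{N\times N}$. Put
\[
P_{pj}=\sum_{i\le p}M_{ij}\quad(0\le p\le N),\qquad \sigma=N+1,\qquad W=2N\sigma,\qquad D=4N+2.
\]
We first use a chain of variables $x_0,y_1,x_1,\ldots,y_N,x_N$ with finite label sets and TV weight $W$. For $j\ge1$ and each $p\in\{0,\ldots,N\}$, both $x_j$ and $y_j$ may take the label $Dp$ at cost $0$. In addition, $y_j$ may take the label $Dp+1$ at cost $P_{pj}-2W$.

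A vector $v$ is loaded through the linear terms $\sum_j\sigma_j(y_j-x_0)$, where $\sigma_j=-\sigma$ if $v_j=1$ and $\sigma_j=\sigma$ otherwise. To read row $i$, we allow $x_0$ the labels $D(i-1)$ and $Di$, at costs $\frac12$ and $0$ respectively.

Fix $x_0=Dp$ and leave out its cost. A labeling with unweighted total variation $\nu$ has energy at least
\[
(W-N\sigma)\nu-2WN=W(\nu/2-2N),
\]
while the constant labeling has energy $0$. An optimal labeling therefore has $\nu\le4N<D-1$, so all its labels lie in $\{Dp,Dp+1\}$. Raising $y_j$ from $Dp$ to $Dp+1$ changes the energy by $P_{pj}+\sigma_j$. This is negative if $v_j=1$ and positive otherwise. The optimal energy is thus $\sum_jv_j(P_{pj}-\sigma)$. Its values for $p=i$ and $p=i-1$ differ by $(Mv)_i$. Hence the minimizer is unique, and $x^*_0=Di$ exactly when $(Mv)_i=0$.

It remains to obtain unaries of the required form. Replace a cost table $\psi$ on a label set $Z$ by
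\[
z\mapsto\min_{a\in Z}\big[\psi(a)+H|z-a|\big].
\]
Choose $H=N^{O(1)}$ larger than all differences within a table, and larger than the sum of the absolute slopes of the other terms involving any one variable. This function agrees with $\psi$ on $Z$, and a label outside $Z$ is strictly improved by moving it to the minimizing $a$.

For $x_0$ the function has three breakpoints. For each other variable it is a sum of $O(N)$ functions with one breakpoint each. Put these on a block of consecutive nodes, and add the linear term, if any, to one of them. Give the edges inside blocks a weight of size $N^{O(1)}$ that exceeds the sum of the Lipschitz constants of all unaries and of all edge terms between blocks. A non-constant block is then strictly improved by giving all its nodes the label of the first one.

The resulting chain has $n=O(N^2)$ nodes. A product takes $2N$ edits and $N$ queries, hence $O(N^{2-2\varepsilon})$ time. Proposition~\ref{prop:omv} completes the proof.
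\end{proof}

\section{Conclusion}
Under the OMv hypothesis, and up to factors $n^\varepsilon$, the cost of maintaining a convex TV problem on a tree is determined by how many large disjoint subtrees the tree has. Long chains are cheap, because at each label their contraction refers to only one of their halves. Many long branches are expensive, because one edit can switch off a whole branch. In the TV-$\ell_1$ model with integer weights a data edit changes each message only on $O(1)$ intervals, and all trees are cheap.

We have not optimized the logarithmic factors or implemented the structures. The exact polynomial in Theorem~\ref{th:graph} and an upper bound matching Theorem~\ref{th:nonconvex} remain open.

\appendix
\section{Proof of Theorem~\ref{th:graph}}\label{app:graph}
A \emph{bead} is a subgraph that meets the rest of the graph only in two nodes, its \emph{ends}. A \emph{string} is a sequence of beads in which consecutive beads share an end and which are otherwise disjoint. The first step of the next proof is the usual relation between branching and spanning trees with many leaves~\cite{KW}.

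\begin{lemma}\label{lem:structure}
Given $s$, one can find in polynomial time either
\begin{itemize}
\item[(i)] a rooted spanning tree of index at least $s$, or
\item[(ii)] a decomposition of the graph into a part with $(\Delta s)^{O(1)}$ nodes and $(\Delta s)^{O(1)}$ strings, attached to that part at their two ends, whose beads have $O(\Delta s)$ nodes.
\end{itemize}
\end{lemma}
\begin{proof}
If $n<2s$, then (ii) holds with no strings. Otherwise partition $V$ into connected \emph{pieces} with between $2s$ and $O(\Delta s)$ nodes. To do so, repeatedly cut a minimal subtree with at least $2s$ nodes off a spanning tree, and add what is left to an adjacent piece. Contracting the pieces gives a connected simple graph $Q$ of maximum degree $\Delta'=O(\Delta^2s)$.

A spanning tree of $Q$ with more than $s$ leaves gives (i) when the pieces are expanded, since at most one leaf piece contains the root. We obtain such a tree if $Q$ has more than $s$ vertices of degree one. We also obtain one if a greedy search finds $s$ vertices of degree at least three at pairwise distance at least three. Indeed, their stars are disjoint and extend to a spanning tree, which has at least $s+2$ leaves. We may thus assume that all but $O(s(\Delta'+1)^2)$ pieces have degree two in $Q$.

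Let $P$ be a piece of degree two, and let $P',P''\subseteq P$ be the sets of its nodes adjacent to the two neighboring pieces. By Menger's theorem, either $P$ contains two node-disjoint $P'$--$P''$ paths, or one node $c_P$ meets all such paths. Call $P$ \emph{wide} or \emph{narrow} accordingly.

A wide piece splits into two connected parts, each containing one of the paths. The larger part has at least $s$ nodes. If there are at least $3s$ wide pieces, choose $s$ pairwise non-adjacent ones and delete their larger parts. The graph stays connected. Take a rooted spanning tree of it and reattach each deleted part as a subtree. This gives (i).

Otherwise all but $(\Delta s)^{O(1)}$ pieces are narrow. If all pieces are narrow, declare one of them not to be. A narrow piece has two sides that share only $c_P$: one contains the components of $P-c_P$ that meet $P'$, and the other contains the remaining components. For adjacent narrow pieces $P_1,P_2$, the two facing sides and the edges between them form a bead with ends $c_{P_1},c_{P_2}$. The beads of a maximal run of narrow pieces form a string. Each run borders a piece that is not narrow, so there are $(\Delta s)^{O(1)}$ runs. What is left lies in the pieces that are not narrow and in the end pieces of the runs. This gives (ii).
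\end{proof}

Apply the lemma for $s=2,3,\ldots$ until outcome (ii) occurs, which happens at the latest when $s>\sqrt n$. The tree found for $s-1$, or any spanning tree if $s=2$, has index $h\ge s-1$. It remains to achieve time $(\Delta s\log n)^{O(1)}$ from (ii).

\paragraph{Level sets}
We use the threshold theorem~\cite{Hochbaum} in its form for right derivatives: for every $\lambda$, the indicator vector of $\{i\mid x^*_i>\lambda\}$ is the lowest minimizer of
\begin{equation}
\sum_{i\in V}g_i(\lambda)y_i+\sum_{(i,j)\in E}f_{ij}(y_j-y_i),\qquad y\in\{0,1\}^V.
\label{eq:binary}
\end{equation}
For a bead with ends $i,j$, let $F^\lambda(a,b)$ be the minimum of the terms of~\eqref{eq:binary} for its edges and inner nodes, subject to $(y_i,y_j)=(a,b)$. The bead turns a message $v$ at $i$ into the message
\[
\min_a\,[F^\lambda(a,1)+av]-\min_a\,[F^\lambda(a,0)+av]=\clip_{[A,B]}(v+G)
\]
at $j$, where
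\begin{equation}
A=F^\lambda(1,1)-F^\lambda(1,0),\qquad B=F^\lambda(0,1)-F^\lambda(0,0)
\label{eq:AB}
\end{equation}
and $G=F^\lambda(1,1)-F^\lambda(0,0)$. Submodularity gives $A\le B$.

This triple is regular. Let $\lambda<\lambda'$ and $(a,b)\le(a',b')$, and let $y,y'$ attain $F^\lambda(a,b)$ and $F^{\lambda'}(a',b')$. Use $\max\{y,y'\}$ at level $\lambda$ and $\min\{y,y'\}$ at level $\lambda'$. Since the edge terms are submodular and the $g_k$ are non-decreasing,
\[
F^\lambda(a',b')+F^{\lambda'}(a,b)\le F^\lambda(a,b)+F^{\lambda'}(a',b').
\]
So $F^\lambda(a',b')-F^\lambda(a,b)$ is non-decreasing in $\lambda$. It is right-continuous and piecewise affine because the $g_k$ are. Each of $A$, $B$, $G-A$ and $G-B$ is such a difference.

For $(a,b)=(a',b')$, the same exchange shows that the lowest minimizers decrease with $\lambda$. Hence each $F^\lambda(a,b)$ has $O(\Delta s)$ pieces. It is computed in time $(\Delta s)^{O(1)}$ by applying, between consecutive unary breakpoints, the method of Eisner and Severance~\cite{ES}. That method finds a minimum of affine functions with $t$ pieces by $O(t)$ minimizations at fixed $\lambda$, which here are minimum cuts.

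\paragraph{Edits}
Lemmas~\ref{lem:compose} and~\ref{lem:path} apply to a string, with beads in place of edges and with the triples of the beads stored explicitly. An edit changes at most one bead or one shared end. We recompute its functions and update $O(\log n)$ segments, in time $(\Delta s\log n)^{O(1)}$.

\paragraph{Queries}
For a segment of a string, $A_{ij}$ and $B_{ij}$ are the outputs for $v=-\infty$ and $v=+\infty$, so~\eqref{eq:AB} remains valid. Up to a common additive constant, the table of the segment is therefore
\[
F^\lambda(0,0)=0,\quad F^\lambda(0,1)=B_{ij},\quad F^\lambda(1,0)=B_{ji},\quad F^\lambda(1,1)=B_{ji}+A_{ij}.
\]
Given $q$, keep the small part in (ii) and a bead containing $q$, if there is one. Replace the rest of each string by the tables of $O(\log n)$ segments. This reduces~\eqref{eq:binary} to a submodular pairwise problem with $t=(\Delta s\log n)^{O(1)}$ variables. One minimum cut gives its lowest minimizer and so decides whether $x^*_q>\lambda$.

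A binary search finds consecutive points $\alpha<\beta$ of $\Lambda\cup\{\pm\infty\}$ with $\alpha<x^*_q\le\beta$. On $(\alpha,\beta)$ all coefficients of the reduced problem are affine and its lowest minimizers are nested. Its optimal value therefore has at most $t+1$ pieces, which we find by~\cite{ES}. The set of minimizers is constant inside each piece. Hence $x^*_q$ is the first of these breakpoints at which the lowest minimizer has $y_q=0$, or $\beta$ if there is none. \qed

\begin{thebibliography}{99}
\bibitem{AD} A.~Abboud and S.~Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. In \emph{FOCS}, 2016.
\bibitem{ACHM} P.~K. Agarwal, R.~Cohen, D.~Halperin and W.~Mulzer. Maintaining the union of unit discs under insertions with near-optimal overhead. \emph{ACM Trans. Algorithms} 18, 2022.
\bibitem{Ber} B.~A. Berendsohn. Universally optimal decremental tree minima. arXiv:2602.15977, 2026.
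\bibitem{CPT} Y.-J. Chiang, F.~P. Preparata and R.~Tamassia. A unified approach to dynamic point location, ray shooting, and shortest paths in planar maps. \emph{SIAM J. Comput.} 25, 1996.
\bibitem{DK} P.~L. Davies and A.~Kovac. Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 2001.
\bibitem{ES} M.~J. Eisner and D.~G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. \emph{J. ACM} 23, 1976.
\bibitem{HMD} A.~Henzi, A.~M\"osching and L.~D\"umbgen. Accelerating the pool-adjacent-violators algorithm for isotonic distributional regression. \emph{Methodol. Comput. Appl. Probab.} 24, 2022.
\bibitem{HKNS} M.~Henzinger, S.~Krinninger, D.~Nanongkai and T.~Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In \emph{STOC}, 2015.
\bibitem{HLVZ} M.~Henzinger, P.~Liu, J.~Vondr\'ak and D.~W. Zheng. Faster submodular maximization for several classes of matroids. In \emph{ICALP}, 2023.
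\bibitem{Hochbaum} D.~S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. \emph{J. ACM} 48, 2001.
\bibitem{Johnson} N.~A. Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. \emph{J. Comput. Graph. Statist.} 22, 2013.
\bibitem{KW} D.~J. Kleitman and D.~B. West. Spanning trees with many leaves. \emph{SIAM J. Discrete Math.} 4, 1991.
\bibitem{KT} P.~Kohli and P.~H.~S. Torr. Dynamic graph cuts for efficient inference in Markov random fields. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 29, 2007.
\bibitem{KPR} V.~Kolmogorov, T.~Pock and M.~Rolinek. Total variation on a tree. \emph{SIAM J. Imaging Sci.} 9, 2016. arXiv:1502.07770.
\bibitem{Window} Z.~Liu, M.~Perrodin, T.~Chambrion and R.~Stoica. Windowed total variation denoising and noise variance monitoring. arXiv:2101.11850, 2021.
\bibitem{OvL} M.~H. Overmars and J.~van Leeuwen. Maintenance of configurations in the plane. \emph{J. Comput. System Sci.} 23, 1981.
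\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.
\bibitem{SAIM} \"O.~S\"umer, U.~A. Acar, A.~T. Ihler and R.~R. Mettu. Adaptive exact inference in graphical models. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{Mode} J.~Zhou, B.~Bals, S.~Chakraborty, G.~Loukides, S.~P. Pissis and K.~Sadakane. Nearly-optimal dynamic subtree mode. arXiv:2611.37616, 2026.
\end{thebibliography}

\end{document}
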